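# How Many Outliers Can TopP&R Take? Sharp Breakdown Thresholds for Bootstrap Support Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many adversarial samples are needed to break Topological Precision and Recall (TopP&R), a metric for generative models that estimates a support by thresholding a kernel density estimator at its bootstrap confidence band. The existing guarantee covers $o(\sqrt n)$ outliers among $n$ samples. Suppose the real and generated distributions are regular, have the same intrinsic dimension, and have non-nested supports. We show that the best deterministic or nearest-neighbor bandwidth then breaks down at order exactly $n^{4/5}(\log n)^{2/5}$ outliers, in every dimension. A bandwidth calibrated against the band itself lets the same metric tolerate a constant fraction. For unequal dimensions, we find both thresholds up to constants. They depend only on the ratio of the dimensions and have a phase transition at ratio $1/2$. Finally, we show that the published consistency theorem fails as stated, even without noise, and replace it by a necessary and sufficient condition. All results rest on a two-sided formula for the band that does not require the data to be random.

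## 1 Introduction

Precision and recall measure the fidelity and the diversity of a generative model through the supports of the real and generated distributions [2, 3]. Nearest-neighbor estimates of these supports are sensitive to outliers [4]. Kim, Jang, Kim and Yoo [1] therefore proposed TopP&R, which keeps only the region where a kernel density estimator (KDE) exceeds the width of its bootstrap confidence band. Their consistency theorem allows an adversary to replace $o(\sqrt{nh^d})$ samples, where $h\to0$ is the bandwidth. Their experiments suggest a much larger tolerance. To our knowledge, the guarantee has not been improved and no lower bound is known (Appendix C).

The distinctive feature of TopP&R is that its threshold is computed from the corrupted data. An adversary can therefore act in two ways. It can *forge* support by lifting the KDE above the band, or *mask* support by lifting the band above the KDE. A wide kernel makes forging cheap, and a narrow kernel makes masking cheap. This raises three questions: 1) How many outliers does a given bandwidth tolerate? 2) How many does the best one tolerate? 3) Does it help to choose the bandwidth after seeing the band?

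We answer all three. Let $\theta\in(0,1]$ be the ratio of the smaller intrinsic dimension to the larger one. Up to constant factors, TopP&R breaks down at the following numbers of outliers.

| | best deterministic or nearest-neighbor bandwidth | best data-driven bandwidth retaining half the sample |
|---|---|---|
| $\theta=1$ | $n^{4/5}(\log n)^{2/5}$ | $n$ |
| $1/2\le\theta\le1$ | $(n^{2\theta}\log n)^{2/(3+2\theta)}$ | $n^\theta(\log n)^{1-\theta}$ |
| $\theta<1/2$ | $\sqrt n$ | $\sqrt n$ |

Our contributions are: 1) a two-sided formula for the bootstrap band of a fixed data set (Theorem 3.1); 2) the breakdown threshold for a given bandwidth and confidence level, with matching attacks (Theorem 4.1); 3) the optima in the table, including a new bandwidth rule (Theorems 4.2 and 4.3); 4) the exact condition for consistency under the distributional assumption of [1] (Theorem 4.4).

## 2 Background

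**Notation.** $B(x,t)$ is the closed Euclidean ball in $\mathbb R^d$. The real and generated distributions are $P$ and $Q$, with supports $S_P$ and $S_Q$. The observed samples are $\mathcal X=(X_1,\dots,X_n)$ and $\mathcal Y=(Y_1,\dots,Y_n)$. The significance level $\alpha\in(0,1/4]$ may depend on $n$, and we put
$$\lambda=\log(1/\alpha),\qquad \Lambda=\log(n/\alpha).$$
Positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $u\asymp v$ if $cv\le u\le Cv$.

**Kernel.** As in [1], $K$ is nonnegative, Lipschitz and compactly supported, with $K(0)>0$. We scale it to vanish outside $B(0,1)$, and fix $s\in(0,1]$ with $K\ge K(0)/2$ on $B(0,s)$.

**Confidence band estimation.** We use the unnormalized KDE
$$F_h(x)=\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$
Let $F_h^*$ be the same function for $n$ draws with replacement from $\mathcal X$, and let $\mathbb P^*$ denote probability over these draws. The bootstrap band [5] and the estimated support are
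$$T_h=\inf\{t:\mathbb P^*(\|F_h^*-F_h\|_\infty>t)\le\alpha\},\qquad \hat S_X=\{x:F_h(x)>T_h\}.$$
Thus $T_h=nh^dc_{\mathcal X}$ in the notation of [1]. The set $\hat S_Y$ is built from $\mathcal Y$ in the same way, with its own bandwidth.

**Precision and recall.** The targets are the precision $Q(S_P)$ and the recall $P(S_Q)$. TopP&R estimates them by
$$\mathrm{TopP}=\frac{\#\{j:Y_j\in\hat S_X\cap\hat S_Y\}}{\#\{j:Y_j\in\hat S_Y\}},\qquad \mathrm{TopR}=\frac{\#\{i:X_i\in\hat S_X\cap\hat S_Y\}}{\#\{i:X_i\in\hat S_X\}}.$$
If a random projection is applied first, we condition on it and let $P,Q$ be the projected laws.

## 3 Support estimation with a corrupted band

**Overview.** The usual theory of the band compares it with the sampling error of IID data. That comparison is of little use once outliers determine the band. We instead compute the band directly from the data.

### 3.1 A formula for the band

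Partition $\mathbb R^d$ into a grid of half-open cubes of diameter $sh$, called *cells*, with a vertex at the origin. For a finite multiset $\mathcal A$, let $N_1\ge N_2\ge\cdots$ be its cell counts, and define
$$\Phi_h(\mathcal A)=\max_{j\ge1}\sqrt{N_j\,(\lambda+\log j)}.$$
Functionals of this form are known from the local Glivenko–Cantelli problem [6, 7]. We write $\Phi_h=\Phi_h(\mathcal X)$.

**Theorem 3.1.** *For every data set $\mathcal X$ and every $h>0$,*
$$T_h\le C(\Phi_h+\Lambda).$$
*If every ball of radius $h$ misses at least $\gamma n$ data points, where $\gamma>0$, then also*
$$T_h\ge c_\gamma\Phi_h-C_\gamma\Lambda.$$
*The constants depend only on $K$, $d$ and, where indicated, $\gamma$.*

### 3.2 Masking and forging

Here is the idea behind the exponent $4/5$, for fixed $\alpha$ and equal dimensions. Suppose a kernel window holds about $k$ clean points. Then $F_h\asymp k$ on the support, and the clean band is about $\sqrt{k\log n}$.

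A pile of $r$ duplicates raises the band to about $\sqrt r$ everywhere, so $r\asymp k^2$ duplicates mask the entire support. To forge the other support, the adversary must instead fill about $n/k$ windows with $\sqrt{k\log n}$ points each. The two costs are equal at $k=n^{2/5}(\log n)^{1/5}$. Section 4 shows that no other attack is cheaper in order.

### 3.3 Bandwidth estimation

The experiments of [1] use the *balloon rule*: $h$ is the median, over the sample, of the distance to the $\kappa$-th nearest neighbor. A small fraction of outliers barely moves this bandwidth. That turns out to be a weakness, because the rule does not respond when the band is inflated.

We propose the *calibrated rule*. Let $M_h$ be the median of $F_h(X_1),\dots,F_h(X_n)$. For $\eta\in(0,1)$, set
$$\hat h=\min\{h\in2^{\mathbb Z}:\ T_h+\log n\le\eta M_h\},\tag{1}$$
with $\hat h=1$ if there is no minimum. Whenever the minimum exists, the estimated support retains at least half the sample.

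## 4 Sharp robustness of TopP&R

We use the noise model of [1].

**Assumption 1.** *The clean samples $\mathcal X^0$ and $\mathcal Y^0$ are IID from $P$ and $Q$. An adversary who sees both replaces at most $r=r_n$ points of each by arbitrary points.*

We call this an *$r$-corruption*. Let $\mathrm{Err}_n(r)$ be the supremum over $r$-corruptions of
$$\max\{|\mathrm{TopP}-Q(S_P)|,\ |\mathrm{TopR}-P(S_Q)|\},$$
where an undefined score $0/0$ counts as error $1$. *Consistency* means that $\mathrm{Err}_n(r)\to0$ in (outer) probability. "With high probability" means with probability tending to one.

**Assumption 2.** *$S_P$ and $S_Q$ are compact, and neither contains the other. For some $a,b\in(0,d]$,*
$$P(B(x,t))\asymp t^a,\qquad Q(B(y,t))\asymp t^b,$$
*uniformly over $x\in S_P$, $y\in S_Q$ and $0<t\le1$. We put $\theta=\min(a,b)/\max(a,b)$.*

This covers densities bounded above and below on compact Lipschitz domains or compact smooth submanifolds. The supports may overlap. Non-nesting says exactly that precision and recall are both below $1$, so a score of $1$ is a failure.

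Call a bandwidth rule for $\mathcal X$ *rigid with count $k_X$* if $k_X$ is a deterministic sequence and, for some $\rho_0>0$, with high probability,
$$n\min(h,1)^a+\log n\asymp k_X\quad\text{uniformly over all }\rho_0n\text{-corruptions}.$$
Define $k_Y$ likewise, using $b$. Every deterministic bandwidth sequence is rigid. So is the balloon rule for every sequence $\kappa$, with count $\kappa+\log n$ (Lemma B.5).

For $\vartheta>0$, let
$$R(k,\vartheta)=\min\Big\{\frac{k^2}{\lambda},\ \Big(\frac nk\Big)^{\vartheta}\sqrt{k\big(\lambda+\log\tfrac nk\big)}\Big\}.$$
The first term is the cost of masking and the second is the cost of forging.

**Theorem 4.1 (a given bandwidth).** *Suppose Assumptions 1 and 2 hold, and both rules are rigid with $\Lambda\ll k_X,k_Y\ll n$. Let*
$$r^*=\min\{R(k_X,b/a),\ R(k_Y,a/b)\}.$$

*(i) $\mathrm{Err}_n(r)\le Cr/r^*+o_{\mathbb P}(1)$.*

*(ii) With high probability, some $Cr^*$-corruption makes TopP or TopR equal to $1$.*

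We next optimize over the bandwidth. Put
$$r_{\rm rig}=\begin{cases}(n^{2\theta}\log n)^{2/(3+2\theta)},&\theta\ge\frac12,\\ \sqrt n,&\theta<\frac12,\end{cases}\qquad r_{\rm ad}=\begin{cases}n^\theta(\log n)^{1-\theta},&\theta\ge\frac12,\\ \sqrt n,&\theta<\frac12.\end{cases}$$

**Theorem 4.2 (the best rigid bandwidth).** *Suppose Assumptions 1 and 2 hold and $\alpha$ is fixed.*

*(i) If $r=o(r_{\rm rig})$, then TopP&R is consistent for suitable deterministic bandwidths, and also for the balloon rule with suitable $\kappa$.*

*(ii) For any rigid rules, with high probability, some $Cr_{\rm rig}$-corruption makes a score equal to $1$ or undefined.*

*(iii) For the balloon rule with $\kappa=O(\log n)$, with high probability, some $C\log^2n$-corruption makes both scores equal to $1$.*

For equal dimensions, the choice $\kappa\asymp n^{2/5}(\log n)^{1/5}$ attains (i). It requires no knowledge of the dimension.

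**Theorem 4.3 (the best data-driven bandwidth).** *Suppose Assumptions 1 and 2 hold and $\alpha$ is fixed.*

*(i) There is $\eta_0>0$ such that, for $1/\log n\le\eta\le\eta_0$, applying the calibrated rule to each sample gives*
$$\mathrm{Err}_n(r)\le\frac{Cr}{\eta\,n^\theta(\log n)^{1-\theta}}+o_{\mathbb P}(1).$$

*(ii) Let $b<a$; the case $a<b$ is symmetric. With high probability, there is a single $Cr_{\rm ad}$-corruption of $\mathcal X$ such that, for every $h>0$, either $\hat S_X$ contains fewer than half the points of $\mathcal X$, or $S_Q\subset\hat S_X$. In the latter case TopP is $1$ or undefined.*

The order $r_{\rm ad}$ is thus attained by the calibrated rule with a small fixed $\eta$ when $\theta\ge1/2$, and by rigid rules when $\theta<1/2$. For $\theta=1$ the error is $O(r/n)+o_{\mathbb P}(1)$, so the breakdown point is positive. The constant $\eta_0$ depends on the regularity of $P$ and $Q$. Letting $\eta\to0$ slowly avoids this dependence, at the cost of the factor $1/\eta$.

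Finally, we turn to the much larger class considered in [1], which allows atoms and mixed dimensions.

**Assumption 3.** *Neither $P$ nor $Q$ is a point mass. For all $x\in S_P$, $\liminf_{t\to0}P(B(x,t))/t^d>0$, and likewise for $Q$.*

Apart from the exclusion of point masses, this is Assumption A1 of [1].

**Theorem 4.4 (exact condition for consistency).** *Suppose Assumption 1 holds and both samples use a deterministic bandwidth $h=h_n\to0$. Then TopP&R is consistent for every pair satisfying Assumption 3 if and only if*
$$\frac{nh^{2d}}{\lambda}\to\infty\qquad\text{and}\qquad r=o\Big(\sqrt{nh^d\big(\lambda+\log\tfrac1h\big)}\Big).\tag{2}$$

**Remark 4.5.** Theorem 4.2 of [1] asserts consistency when $\alpha\to0$, $h\to0$, $nh^d\to\infty$ and $r=o(\sqrt{nh^d})$. These conditions hold for $h^d=n^{-3/4}$, $\alpha=1/n$ and $r=0$. For this choice and any $\varepsilon\in(0,1)$, our proof gives a pair with precision and recall $\varepsilon$ whose scores both equal $1$ with high probability. The argument in [1] uses a KDE fluctuation of order $(nh^d)^{-1/2}$. An atom makes it of order $(nh^{2d})^{-1/2}$, in line with the volume-dimension rates of [8]. Condition (2) repairs the bandwidth requirement and also weakens the noise requirement.

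**Remark 4.6.** A higher confidence level is not a practical substitute for calibration. If $a=b$, a weighted geometric mean of the two terms of $R$ gives $r^*\le n^{4/5}\Lambda^{2/5}\lambda^{-1/5}$. Hence $r^*\ge n^{4/5+\delta}$ requires $\alpha\le\exp(-cn^{5\delta})$, a quantile that direct resampling cannot reach.

## 5 Conclusions

The robustness of TopP&R is governed by two attacks: piling up duplicates, and copying samples from the other distribution. The second is a one-sided form of the swap noise tested in [1]. For equal dimensions, their competition limits every rigid bandwidth to a noise fraction of order $n^{-1/5}(\log n)^{2/5}$. Calibrating the bandwidth against the band removes this limit without changing the metric. When the dimensions differ, the tolerable fraction is polynomially small for every bandwidth that retains half the sample.

## References

[1] P. J. Kim, Y. Jang, J. Kim, J. Yoo. TopP&R: Robust support estimation approach for evaluating fidelity and diversity in generative models. NeurIPS 2023. arXiv:2306.08013.

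[2] M. Sajjadi, O. Bachem, M. Lucic, O. Bousquet, S. Gelly. Assessing generative models via precision and recall. NeurIPS 2018.

[3] T. Kynkäänniemi, T. Karras, S. Laine, J. Lehtinen, T. Aila. Improved precision and recall metric for assessing generative models. NeurIPS 2019.

[4] M. F. Naeem, S. J. Oh, Y. Uh, Y. Choi, J. Yoo. Reliable fidelity and diversity metrics for generative models. ICML 2020.

[5] B. Fasy, F. Lecci, A. Rinaldo, L. Wasserman, S. Balakrishnan, A. Singh. Confidence sets for persistence diagrams. Ann. Statist., 2014.

[6] D. Cohen, A. Kontorovich. Local Glivenko–Cantelli. arXiv:2209.04054.

[7] M. Blanchard, V. Voráček. Tight bounds for local Glivenko–Cantelli. arXiv:2308.01896.

[8] J. Kim, J. Shin, A. Rinaldo, L. Wasserman. Uniform convergence of the kernel density estimator adaptive to intrinsic volume dimension. arXiv:1810.05935.

[9] B. Sykes, L. Simon, J. Rabin, J. Fadili. A new perspective on precision and recall for generative models. arXiv:2511.02414.

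[10] N. Salvy, H. Talbot, B. Thirion. Enhanced generative model evaluation with clipped density and coverage. arXiv:2507.01761.

[11] D. Cohen, A. Kontorovich, Y. Livshitz. Improved distribution estimation in $\ell_\infty$. arXiv:2605.30509.

[12] D. Donoho, P. Huber. The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 1983.

[13] T. Ke, M. Avella Medina. The threshold breakdown point. arXiv:2605.04317.

[14] K. Singh. Breakdown theory for bootstrap quantiles. Ann. Statist., 1998.

[15] F. Chazal, B. Fasy, F. Lecci, B. Michel, A. Rinaldo, L. Wasserman. Robust topological inference: distance to a measure and kernel distance. arXiv:1412.7197.

[16] S. Vishwanath, B. Sriperumbudur, K. Fukumizu, S. Kuriki. Adversarially robust topological inference. arXiv:2206.01795.

[17] A. van der Vaart. *Asymptotic Statistics*. Cambridge, 1998.

[18] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math., 2002.

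[19] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[20] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. Ann. Statist., 1983.

[21] O. Bousquet, S. Boucheron, G. Lugosi. Introduction to statistical learning theory. In *Advanced Lectures on Machine Learning*, 2004.

# Appendix

## A Details and Proofs for Section 3

We use three standard facts.

**(F1) Suprema.** Let $Z=\sup_g|\sum_{i\le n}(g(\xi_i)-\mathbb Eg(\xi_i))|$, where the $\xi_i$ are IID and $g$ ranges over a separable class with envelope $G\le\beta$. Put $L=n\mathbb EG^2$. Suppose that, for each $\varepsilon\le1$, the class is covered by $(C/\varepsilon)^d$ brackets of $L^2$-size $\varepsilon\|G\|_2$. Then $\mathbb EZ\le C\sqrt L$ [17, Corollary 19.35]. Bousquet's inequality [18] therefore gives
$$\mathbb P\big(Z>C(\sqrt{Lt}+\beta t)\big)\le e^{-t}\qquad(t\ge1).$$

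**(F2) Lower tails.** Let $V$ be a sum of independent centered variables bounded by $\beta$, with variance $v$. There are absolute constants $c,C$ such that
$$\mathbb P\big(V>c\sqrt{v\log(1/u)}\big)\ge u\qquad\text{if }0<u\le\tfrac38\text{ and }v\ge C\beta^2\log(1/u).$$
For $u$ below an absolute constant $u_0$, this follows from Kolmogorov's inequality $\mathbb P(V>t\sqrt v)\ge e^{-t^2}$, valid for $C\le t\le c\sqrt v/\beta$ [19, Lemma 8.1]. For $u_0\le u\le3/8$, it follows from the Berry–Esseen theorem with $c$ small.

**(F3) Negative association** [20]. If $V_1,\dots,V_J$ are nondecreasing functions of disjoint sets of coordinates of a multinomial vector, then $\mathbb P(\max_lV_l\le t)\le\prod_l\mathbb P(V_l\le t)$.

**Proof of Theorem 3.1.** Write $g_x=K((x-\cdot)/h)$.

*Upper bound.* For a cell $I$, let $U_I$ be its closed $h$-neighborhood, and let $L_I$ be the number of data points in $U_I$. The class $\{g_x:x\in I\}$ has envelope $\|K\|_\infty1_{U_I}$, and
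$$|g_x-g_{x'}|\le\mathrm{Lip}(K)\,h^{-1}\|x-x'\|\,1_{U_I}.$$
A $c\varepsilon h$-net of $I$ thus gives the brackets required in (F1), under the empirical measure of $\mathcal X$. Hence
$$\mathbb P^*\Big(\sup_I|F_h^*-F_h|>C(\sqrt{L_It}+t)\Big)\le e^{-t}\qquad(t\ge1).\tag{3}$$
The supremum is zero if $L_I=0$.

For some $D=D(d,s)$, each $U_I$ meets at most $D$ cells and each cell meets at most $D$ sets $U_I$. So at most $Dn$ of the $L_I$ are nonzero. If $L_I>DN_j$, then $U_I$ meets one of the $j-1$ fullest cells, which happens for at most $D(j-1)$ cells $I$. The $i$-th largest $L_I$ is therefore at most $DN_{\lceil i/D\rceil}$.

Apply (3) to the $i$-th of these cells with $t_i=\lambda+2\log(i+1)$, for $i\le Dn$. We have $\sum_ie^{-t_i}\le\alpha$, $t_i\le C(\lambda+\log\lceil i/D\rceil)$ and $t_i\le C\Lambda$. A union bound gives $T_h\le C(\Phi_h+\Lambda)$.

*Lower bound.* Let $j\le n$ attain the maximum in $\Phi_h$, and let $A=A(\gamma,K)$ be large. If $N_j<A\Lambda$, then $\Phi_h\le\sqrt A\,\Lambda$ and there is nothing to prove. So assume $N_j\ge A\Lambda$.

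Among the $j$ fullest cells, choose $J\ge\max(1,cj)$ whose centers $x_1,\dots,x_J$ are more than $2h$ apart. Let $V_l=F_h^*(x_l)-F_h(x_l)$. At least $N_j$ data points have $g_{x_l}\ge K(0)/2$, and at least $\gamma n$ have $g_{x_l}=0$. Therefore
$$\mathrm{Var}^*(V_l)=\frac1n\sum_{i<i'}\big(g_{x_l}(X_i)-g_{x_l}(X_{i'})\big)^2\ge\frac{\gamma K(0)^2}4N_j.$$

Take $u=3\alpha/(2J)\le3/8$. Since $\lambda\ge\log4$, we have $c(\lambda+\log j)\le\log(1/u)\le\Lambda$. By (F2), $\mathbb P^*(V_l>c_\gamma\Phi_h)\ge u$ for every $l$. The $V_l$ are nondecreasing functions of disjoint sets of bootstrap multiplicities. By (F3),
$$\mathbb P^*\big(\max_lV_l>c_\gamma\Phi_h\big)\ge1-e^{-3\alpha/2}>\alpha.$$
Thus $T_h\ge c_\gamma\Phi_h$. ∎

**Lemma A.1.** *$\Phi_h$ is nondecreasing under adding points, and:*

*(i) $\Phi_h(\mathcal A\cup\mathcal B)\le2\Phi_h(\mathcal A)+2\Phi_h(\mathcal B)$, where multiplicities add in the union.*

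*(ii) $\Phi_h(\mathcal A)^2\le|\mathcal A|\lambda$, with equality if all points coincide.*

*(iii) If $q$ points of $\mathcal A$ lie in a union of $J$ cells, then $\Phi_h(\mathcal A)^2\ge q(\lambda+\log J)/(4J)$.*

*(iv) $\Phi_{h/2}(\mathcal A)\le C\Phi_h(\mathcal A)$.*

**Proof.** Monotonicity is clear. For (i), use $N_j(\mathcal A\cup\mathcal B)\le N_{\lceil j/2\rceil}(\mathcal A)+N_{\lceil j/2\rceil}(\mathcal B)$. For (ii), use $N_j\le|\mathcal A|/j$ and $\lambda+\log j\le j\lambda$.

For (iii), we have $q\le\Phi_h(\mathcal A)^2\sum_{j\le J}(\lambda+\log j)^{-1}$. Splitting the sum at $\sqrt J$ and using $1+\log J\le2\sqrt J$ bounds it by
$$\frac{\sqrt J}{\lambda}+\frac{2J}{\lambda+\log J}\le\frac{4J}{\lambda+\log J}.$$

For (iv), each cell splits into $2^d$ cells, so the $j$-th count at scale $h/2$ is at most $N_{\lceil j/2^d\rceil}$. ∎

## B Details and Proofs for Section 4

Throughout, $n$ is large. Constants may depend on $K,d,P,Q$, on the constants in the definition of rigidity, and on $\alpha$ when it is fixed. Statements about $\mathcal X$ also hold for $\mathcal Y$ with the roles exchanged.

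### B.1 Preliminaries

Let $\hat P$ be the empirical measure of $q$ IID points. The relative Vapnik–Chervonenkis inequalities [21] state that, with probability at least $1-\delta$, all balls $B$ satisfy
$$|\hat P(B)-P(B)|^2\le C\max\{\hat P(B),P(B)\}\,\frac{d\log(2q)+\log(2/\delta)}q.$$
Take a union bound over $q\le n$ and over the two samples. We obtain an event $E$ of probability at least $1-1/n$ on which, for all balls $B$ and all $q\le n$,
$$\tfrac12qP(B)-C\log n\le\#\{i\le q:X_i^0\in B\}\le2qP(B)+C\log n,\tag{4}$$
and likewise for $\mathcal Y^0$. Here $C$ depends only on $d$. We work on $E$ from now on, so our bounds hold simultaneously for all bandwidths and all corruptions.

We often use *double counting*. Suppose every ball of radius $h$ holds at most $A$ points of a clean sample, and $q$ further points are given. Then at most $qA/u$ clean points have $u$ or more of the given points within distance $h$.

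Call a clean point *mislabeled* if it lies in $\hat S_X\triangle S_P$ or in $\hat S_Y\triangle S_Q$. Suppose at most $en$ clean points are mislabeled. After division by $n$, the numerator of TopP is within $e+r/n$ of the fraction of $\mathcal Y^0$ in $S_P$, and the denominator is within $e+r/n$ of $1$. The same applies to TopR. By the law of large numbers,
$$\text{both errors are at most }C(e+r/n)+o_{\mathbb P}(1),\tag{5}$$
with a remainder that depends only on the clean samples.

Until Section B.5, Assumption 2 is in force. For $h>0$, put
$$\bar h=\min(h,1),\qquad k=k(h)=n\bar h^a,\qquad \ell=\ell(h)=\lambda+\log\min(n,1/\bar h)\le\Lambda.$$
By a packing argument, $S_P$ meets at most $C\bar h^{-a}$ cells. By (4),
$$|\mathcal X^0\cap B(x,h)|\le C(k+\log n)\qquad(x\in\mathbb R^d),\tag{6}$$
$$|\mathcal X^0\cap B(x,sh)|\ge ck-C\log n\qquad(x\in S_P).\tag{7}$$

**Lemma B.1.** *There are positive constants $\rho_0\le1/8$, $h_0\le1$ and $C_1$ such that the following hold for every $h>0$ and every $r$-corruption with $r\le\rho_0n$.*

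*(i) $\Phi_h(\mathcal X^0)\le C(\sqrt{k\ell}+\Lambda)$ and $T_h\le C(\sqrt{k\ell}+\sqrt{r\lambda}+\Lambda)$.*

*(ii) If $h\le h_0$, then $T_h\ge c\Phi_h-C\Lambda$.*

*(iii) If $h\le h_0$ and $k\ge C_1\Lambda$, then $T_h\ge c\Phi_h\ge c'\sqrt{k\ell}$ and $\Lambda\le\min(T_h,\sqrt{k\ell})$.*

*(iv) At most $n/4$ observed points have $F_h>C(k+\log n)$, so $M_h\le C(k+\log n)$. If $k\ge C_1\Lambda$, then $M_h\ge ck$.*

*(v) If $k\ge C_1\Lambda$ and $r=0$, then $S_P\subset\hat S_X$.*

**Proof.** (i) The clean sample occupies at most $\min(n,C\bar h^{-a})$ cells, each with count at most $C(k+\log n)$. This gives the first bound. The second follows from Lemma A.1(i),(ii) and Theorem 3.1.

(ii) For small $h_0$, a ball of radius $h$ holds at most $r+C(k+\log n)\le n/2$ observed points. Apply Theorem 3.1 with $\gamma=1/2$.

(iii) At least $n/2$ observed points lie in $S_P$, so Lemma A.1(iii) gives $\Phi_h\ge c\sqrt{k\ell}$. Since $\log n=\log k+a\log(1/h)$, we have $\Lambda\le C\ell+\log k$. Moreover, $\ell\le\sqrt{k\ell/C_1}$ and $k\to\infty$. Thus $\Lambda/\sqrt{k\ell}$ is as small as we wish when $C_1$ is large. Now use (ii).

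(iv) By (6) and double counting against the $n$ observed points, at most $n/8$ clean points have $F_h>C(k+\log n)$. There are at most $n/8$ inserted points. This proves the first claim.

For the second, (7) shows that a clean point with $F_h<ck$, for small $c$, has at least $c'k$ deleted points within distance $h$. By double counting there are at most $Cr$ such points. Take $\rho_0$ small.

(v) By (7), $F_h\ge ck$ on $S_P$. By (i), $T_h\le Ck/\sqrt{C_1}$. ∎

### B.2 An error bound and two attacks

**Lemma B.2 (error bound).** *There is $c_1\in(0,1)$ with the following property. Suppose $r\le\rho_0n$, $h\le h_0$, $k\ge C_1\Lambda$ and $T_h\le c_1k$. Let $H_h=\{x:0<\mathrm{dist}(x,S_P)\le h\}$. Then the number of clean points of either sample in $(\hat S_X\triangle S_P)\setminus H_h$ is at most*
$$Cn\Big(\frac rn+\frac{rh^b}{T_h}\Big).$$

**Proof.** Let $x\in S_P\setminus\hat S_X$. The ball $B(x,sh)$ held at least $ck$ clean real points, and it now holds at most $2T_h/K(0)$ observed ones. For small $c_1$, at least $ck/2$ of them were deleted. By double counting, there are at most $Cr$ such points $x$ in $\mathcal X^0$, and at most $Cr(nh^b+\log n)/k$ in $\mathcal Y^0$.

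Now let $x\in\hat S_X$ with $\mathrm{dist}(x,S_P)>h$. Only inserted points contribute to $F_h(x)$, so at least $T_h/\|K\|_\infty$ of them lie in $B(x,h)$. There are no such points $x$ in $\mathcal X^0$, and at most $Cr(nh^b+\log n)/T_h$ in $\mathcal Y^0$.

Add these bounds and use $\log n\le T_h\le k$. ∎

The shell $H_h$ is negligible whenever $h\le h_n'$ for a deterministic $h_n'\to0$. Indeed, it contains no point of $\mathcal X^0$, and the expected fraction of $\mathcal Y^0$ in $H_{h_n'}$ is $Q(H_{h_n'})\to0$.

**Lemma B.3 (masking).** *There is a constant $C_2$ with the following property. Replace $r\le\rho_0n$ real points by copies of a point $z$. If $h\le h_0$, $h<\mathrm{dist}(z,S_P)$ and*
$$r\lambda\ge C_2(k+\Lambda)^2,$$
*then $\hat S_X\cap S_P=\emptyset$ and $z\in\hat S_X$.*

**Proof.** Lemmas A.1(ii) and B.1(ii) give $T_h\ge c\sqrt{r\lambda}-C\Lambda$. For large $C_2$, this exceeds the bound $C(k+\log n)$ for $F_h$ on $S_P$.

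Since $\lambda\le k+\Lambda$, the hypothesis implies $r\ge C_2(k+\Lambda)$. Lemma B.1(i) then gives $T_h\le Cr/\sqrt{C_2}<rK(0)=F_h(z)$. ∎

**Lemma B.4 (forging).** *There is a constant $C_3$ with the following property. Set $X_i=Y_i^0$ for $i\le r$, and replace at most $r_0$ other real points arbitrarily. Then $S_Q\subset\hat S_X$ for every $h$ such that*
$$r\bar h^b\ge C_3\big(\sqrt{k\ell}+\sqrt{r_0\lambda}+\Lambda\big).$$

**Proof.** Put $w=r\bar h^b$. By (4) with $q=r$, we have $F_h\ge cw-C\log n\ge cw/2$ on $S_Q$.

The copied points occupy at most $\min(n,C\bar h^{-b})$ cells, each with count at most $C(w+\log n)$. By Theorem 3.1, Lemma A.1 and the bound on $\Phi_h(\mathcal X^0)$,
$$T_h\le C\big(\sqrt{k\ell}+\sqrt{w\ell}+\sqrt{r_0\lambda}+\Lambda\big)\le Cw/\sqrt{C_3},$$
where we used $\ell\le\Lambda\le w/C_3$. Take $C_3$ large. ∎

### B.3 Rigid bandwidths

**Lemma B.5.** *For any sequence $1\le\kappa<n$, the balloon rule is rigid with count $\kappa+\log n$.*

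**Proof.** Let $u=\kappa+\log n$, and define $t$ by $nt^a=Au$ with $A$ large. If $t\ge1$, then $k(h)\le n\le Au$. Otherwise, by (7), the $t$-ball around each clean point holds at least $2u+1$ clean points. By double counting, at most $Cr$ of these balls lose more than $u$ points. For small $\rho_0$, three quarters of the observed points therefore have $\kappa$ neighbors within distance $t$. Hence $h\le t$ and $k(h)\le Au$.

The reverse bound $k(h)+\log n\ge cu$ needs proof only when $\kappa\ge A'\log n$ with $A'$ large. Define $t$ by $nt^a=c\kappa$ with $c$ small. By (6), every $t$-ball holds at most $\kappa/2$ clean points. By double counting, at most $r$ clean points have $\kappa/2$ or more inserted points within distance $t$. So at least $n-2r$ observed points have their $\kappa$-th neighbor farther than $t$. Hence $h\ge t$ and $k(h)\ge c\kappa$. ∎

**Proof of Theorem 4.1.** One of $b/a$ and $a/b$ is at most $1$. For the corresponding count $k$, we get $r^*\le n\sqrt{\Lambda/k}=o(n)$. By rigidity, uniformly over $\rho_0n$-corruptions, the bandwidth of $\mathcal X$ satisfies
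$$h\to0,\qquad k(h)\asymp k_X,\qquad \ell(h)\asymp\lambda+\log(n/k_X),\qquad h^{-b}\asymp(n/k_X)^{b/a}.$$

(i) We may assume $r\le cr^*$ for a small $c$, since otherwise the bound is trivial. Then $r\lambda\le ck_X^2$, and Lemma B.1(i),(iii) give $c'\sqrt{k\ell}\le T_h\le c_1k$. Consequently $r/n+rh^b/T_h\le Cr/r^*$. Apply Lemma B.2 to both samples, and then (5).

(ii) Let $r=\lceil Cr^*\rceil$. By symmetry, assume $r^*=R(k_X,b/a)$. Leave $\mathcal Y$ clean, so that $S_Q\subset\hat S_Y$ by Lemma B.1(v).

If the first term of $R$ attains the minimum, apply Lemma B.3 with a fixed $z\in S_Q\setminus S_P$. The points of $\mathcal X$ in $\hat S_X$ are then exactly the copies of $z$, and $z\in\hat S_Y$. So $\mathrm{TopR}=1$.

If the second term attains the minimum, apply Lemma B.4 with $r_0=0$, using $\Lambda\le\sqrt{k\ell}$. Then $S_Q\subset\hat S_X$, so $\mathrm{TopP}=1$. ∎

**Proof of Theorem 4.2.** By symmetry, assume $b\le a$, so that $\theta=b/a$. Let $k_*=\sqrt{r_{\rm rig}}$.

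(i) Choose deterministic bandwidths, or $\kappa$, so that $k_X=k_Y=k$. Since $R$ is nondecreasing in $\vartheta$, we have $r^*=R(k,\theta)$.

If $\theta\ge1/2$, take $k=k_*$. Then $k^{3/2+\theta}=n^\theta\sqrt{\log n}$, so both terms of $R$ have order $r_{\rm rig}$.

If $\theta<1/2$, take $k=\varepsilon_nn$ with $1/\log n\le\varepsilon_n\to0$. Then $r^*\ge c\,\varepsilon_n^{1/2-\theta}\sqrt n$, and $r=o(r^*)$ if $\varepsilon_n$ decreases slowly enough.

In both cases Theorem 4.1(i) applies.

(ii) Let $r=\lceil Cr_{\rm rig}\rceil$. There are three cases.

*Case $k_X\ge k_*$.* Use the corruption of Lemma B.4 with $r_0=0$, and leave $\mathcal Y$ clean. The selected bandwidth has $ck_*\le k\le n$. Therefore
$$\bar h^{-b}(\sqrt{k\ell}+\Lambda)\le Cn^\theta k^{1/2-\theta}\sqrt{\log(en/k)}\le Cr_{\rm rig}.$$
For $\theta\ge1/2$, the last step uses $k\ge ck_*$. For $\theta<1/2$, it uses the boundedness of $x^{1/2-\theta}\sqrt{\log(e/x)}$ on $(0,1]$. So $S_Q\subset\hat S_X$, and TopP is $1$ or undefined.

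*Case $k_X<k_*\le k_Y$.* Leave $\mathcal Y$ clean, so that $S_Q\subset\hat S_Y$. Since $r\ge Ck_*^2$, Lemma B.3 applies to $\mathcal X$ with $z\in S_Q\setminus S_P$. It gives $\mathrm{TopR}=1$.

*Case $k_X,k_Y<k_*$.* Apply Lemma B.3 to both samples with the same $z\notin S_P\cup S_Q$. Each sample retains exactly its copies of $z$, so both scores equal $1$.

(iii) By Lemma B.5, $k_X\asymp k_Y\asymp\log n$. The attack in the last case therefore works with $r=\lceil C\log^2n\rceil$. ∎

### B.4 Data-driven bandwidths

**Proof of Theorem 4.3.** Here $\Lambda\asymp\log n$.

(i) The bound is trivial if $r>\rho_0n$, so assume $r\le\rho_0n$.

*Step 1: the range of $\hat h$.* If $h$ satisfies the inequality in (1), then Lemma B.1(iv) gives $\log n\le C\eta(k+\log n)$. For small $\eta_0$, this forces $k\ge c\eta^{-1}\log n$.

On the other hand, $T_h\le C\sqrt n$ for all $h$, by Theorem 3.1 and Lemma A.1(ii). By Lemma B.1(iv), the inequality in (1) thus holds whenever $k\ge C\sqrt n/\eta$. So the minimum exists, and $k=k(\hat h)$ satisfies
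$$c\eta^{-1}\log n\le k\le C\sqrt n\log n.$$
In particular, $\hat h\to0$ uniformly over corruptions. For small $\eta_0$, both $k$ and $k(\hat h/2)=2^{-a}k$ exceed $C_1\Lambda$.

*Step 2: the band at $\hat h$.* By (1) and Lemma B.1(iv), $T_{\hat h}\le C\eta k\le c_1k$. The inequality in (1) fails at $\hat h/2$. Hence
$$c\eta k\le\eta M_{\hat h/2}<T_{\hat h/2}+\log n\le C(\Phi_{\hat h/2}+\Lambda)\le C(\Phi_{\hat h}+\Lambda)\le CT_{\hat h}.$$
The last three steps use Theorem 3.1, Lemma A.1(iv) and Lemma B.1(iii). So $T_{\hat h}\asymp\eta k$, whatever the adversary has done.

*Step 3: the error.* Since $b/a\ge\theta$ and $\log n\le k\le n$,
$$\frac{r\hat h^b}{T_{\hat h}}\le\frac{Cr(k/n)^\theta}{\eta k}\le\frac{Cr}{\eta\,n^\theta(\log n)^{1-\theta}}.$$
The right side also bounds $r/n$. The same argument applies to $\mathcal Y$, because $a/b\ge\theta$. Lemma B.2 and (5) complete the proof of (i).

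(ii) Set $X_i=Y_i^0$ for $i\le r=\lceil A'r_{\rm ad}\rceil$, and replace $r_0=\lceil A\log^2n\rceil$ further real points by copies of one point. We choose $A$ first and then $A'$. Since $\theta<1$, we have $r+r_0=O(r_{\rm ad})=o(n)$.

Suppose $k(h)\le\log n$. Then $h\le h_0$, and Lemma B.1(ii) gives $T_h\ge(c\sqrt A-C)\log n$. For large $A$, Lemma B.1(iv) shows that $\hat S_X$ contains at most $n/4$ observed points.

Suppose $k(h)>\log n$. Then
$$\bar h^{-b}\big(\sqrt{k\ell}+\sqrt{r_0\lambda}+\Lambda\big)\le C_A\Big(\frac nk\Big)^\theta\Big(\sqrt{k\log(en/k)}+\log n\Big).$$
For $\theta\ge1/2$, this is at most $C_A'n^\theta k^{1/2-\theta}\sqrt{\log n}\le C_A'r_{\rm ad}$. For $\theta<1/2$, it is at most $C_A'(\sqrt n+n^\theta\log n)\le2C_A'r_{\rm ad}$. For large $A'$, Lemma B.4 gives $S_Q\subset\hat S_X$. ∎

### B.5 General distributions

**Proof of Theorem 4.4.** Now write $k=nh^d$ and $\ell=\lambda+\log(1/h)$. The first condition in (2) says that $\sqrt{n\lambda}=o(k)$. It implies $\lambda=o(k)$, $\log n=o(\sqrt k)$ and $\log(1/h)\le\log n$. Hence it implies
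$$\ell=o(k),\qquad\Lambda=o(\sqrt{k\ell}).\tag{8}$$

*Sufficiency.* Assume (2), so that $r=o(k)$. By Theorem 3.1 and Lemma A.1(ii), $T_h\le C(\sqrt{n\lambda}+\Lambda)=o(k)$.

Since $P$ is not a point mass, two balls at positive distance have positive mass. With high probability, the lower bound of Theorem 3.1 therefore applies to every $r$-corruption, with a fixed $\gamma>0$. Also with high probability, a fixed bounded cube holds at least $n/2$ observed points. Lemma A.1(iii) and (8) give
$$T_h\ge c\sqrt{k\ell}>r\|K\|_\infty.$$
Thus $\hat S_X$ lies within distance $h$ of $S_P$.

Let $G_\varepsilon=\{x:P(B(x,t))\ge\varepsilon t^d\text{ for all }0<t\le\varepsilon\}$. These sets are closed, and by Assumption 3 they increase to $S_P$ as $\varepsilon\downarrow0$. For fixed $\varepsilon$ and large $n$, (4) shows that on $G_\varepsilon$,
$$F_h\ge\tfrac12K(0)\big(\tfrac12\varepsilon s^dk-C\log n-r\big)>T_h.$$
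So, for every $r$-corruption,
$$\hat S_X\triangle S_P\subset(S_P\setminus G_\varepsilon)\cup\{x:0<\mathrm{dist}(x,S_P)\le\varepsilon\}.$$
The $(P+Q)$-measure of this deterministic set tends to $0$ with $\varepsilon$. The same holds for $\hat S_Y$. The law of large numbers and (5) give consistency.

*Necessity of the first condition.* Suppose $nh^{2d}\le A\lambda$ along a subsequence. We use no corruption. Fix $\varepsilon\in(0,1)$, and let
$$P=\varepsilon\delta_z+(1-\varepsilon)U_1,\qquad Q=\varepsilon\delta_z+(1-\varepsilon)U_2.$$
Here $U_1,U_2$ are uniform on disjoint closed cubes of volume $v$, neither of which contains $z$. Assumption 3 holds, and precision and recall both equal $\varepsilon$. The constants below do not depend on $v$.

With high probability, at least $\varepsilon n/2$ real points equal $z$, and Theorem 3.1 applies with $\gamma=\min(\varepsilon,1-\varepsilon)/2$. Let $\lambda'=\min(\lambda,c'n)$ with $c'$ small. The band is nondecreasing in $\lambda$, so
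$$T_h\ge c\sqrt{n\lambda'}-C(\lambda'+\log n)\ge\tfrac c2\sqrt{n\lambda'}.$$
On the first cube, (4) gives $F_h\le C(k/v+\log n)$. Moreover, $k\le\min(n,\sqrt{An\lambda})\le C\sqrt{n\lambda'}$. For large $v$, the whole cube is therefore discarded. The same happens for $\mathcal Y$.

Only copies of $z$ can be retained, so either both scores equal $1$ or one is undefined. If $\lambda=o(n)$, then $T_h=o(n)$, so $z$ is retained in both samples and both scores equal $1$. This also proves the claim in Remark 4.5.

*Necessity of the second condition.* Suppose the first condition holds, and $r\ge\delta\sqrt{k\ell}$ along a subsequence, for some $\delta>0$. Let $P$ be uniform on a cube of volume $v$, and let $Q=(\delta_y+\delta_{y'})/2$ for distinct points $y,y'$ outside the cube. The precision is $0$.

Move $r'=\lfloor\delta\sqrt{k\ell}/2\rfloor$ real points to each of $y$ and $y'$. The clean sample occupies at most $Cvh^{-d}$ cells, each with count at most $C(k/v+\log n)$. By Theorem 3.1, Lemma A.1 and (8),
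$$T_h\le C\sqrt{(k/v+\log n)(\ell+\log v)}+C\sqrt{r'\lambda}+C\Lambda\le\big(Cv^{-1/2}+o(1)\big)\sqrt{k\ell},$$
with $C$ independent of $v$. For large $v$, this is below $r'K(0)$. Hence $y,y'\in\hat S_X$, and TopP is $1$ or undefined. ∎

## C Related Work

**Theory of precision and recall.** The closest work is [1], whose estimator and noise model we use. Sykes et al. [9] prove consistency and risk bounds for precision–recall curves from uncorrupted samples. They also point out the tail assumption behind the rate in [1], which is a different issue from Remark 4.5. Density and Coverage [4] and their clipped versions [10] limit the influence of outliers, and their robustness is assessed experimentally.

**Uniform deviations.** Kim et al. [8] bound the sup-norm error of a KDE for IID data in terms of volume dimension, with upper and lower bounds that match up to a logarithmic factor. The quantity $\max_jp_{(j)}\log(j+1)$ governs uniform deviations of empirical frequencies [6, 7, 11]. Theorem 3.1 carries that idea over to bootstrap quantiles of a KDE, for non-random data and with the exact order in $\alpha$.

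**Breakdown and robust topological inference.** Replacement breakdown is due to Donoho and Huber [12]. The quantity $\mathrm{Err}_n(r)$ is a version of the sensitivity studied for M-estimators in [13], and "masking" is the classical term from outlier detection. Singh [14] studies when contamination drives a bootstrap quantile to infinity. Here the quantile is always finite, and what matters is its size relative to the KDE. Median-of-means filtrations give adversarially robust persistence diagrams [16], but do not address the bootstrap threshold. Using the band to select a bandwidth goes back to [15], which maximizes significant persistence. Rule (1) uses a different criterion, in the spirit of Lepski's method.

## D Limitations

We analyze the estimator defined in the theory of [1], with the exact bootstrap quantile and a supremum over $\mathbb R^d$. We do not analyze its approximation by finitely many resamples or evaluation points, and we take the two sample sizes to be equal. The exponents do not depend on the ambient dimension, but the constants do and may be large. Theorems 4.1–4.3 require regular distributions, and Theorem 4.4 shows that their tolerances do not extend to the full class of [1]. We report no experiments, so the finite-sample behavior of the calibrated rule remains to be tested.
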